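# Online Learning with Off-Policy Feedback from a Behavior Policy with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning with off-policy feedback when the actions of the behavior policy may depend on each other in an arbitrary way. Such a policy can cover every action well even though almost all of its choices are determined by its past, which leaves no martingale structure to work with. We ask whether a learner can still compete with every comparator whose total reward can be estimated after the game ends. Against an oblivious adversary, the answer is yes: up to logarithmic factors, the regret against each comparator is at most $\sqrt n$ plus the error of its best importance-weighted estimate, measured in a moment of logarithmic order. Lower moments do not suffice. For $k$-wise independent behavior with $k$ even, comparator-dependent regret bounds lose a factor of $n^{1/(2k+2)}$, and this exponent is exact. Finally, we characterize the stationary ergodic behavior policies that allow sublinear regret, and give one algorithm that succeeds for all of them. The main algorithmic idea is to regularize each policy toward past policies at all dyadic lags.

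## 1 Introduction

Off-policy learning works because the behavior policy is random. An adversary that cannot tell which rewards will be logged cannot hide much from the log. Standard analyses use a strong form of this property, namely that the behavior policy draws fresh randomness in every round. This excludes many natural sources of data, such as policies that hash a request number with a short seed, follow a randomized schedule, or are driven by a slowly evolving internal state.

Gabbianelli et al. (2023) introduced a model that isolates the role of this randomness. A learner chooses among $K$ actions for $n$ rounds against adversarial rewards, and sees only the rewards of actions drawn independently from a behavior policy $\pi_B$. They prove regret bounds that scale with the coverage ratio $C(\pi^*;\pi_B)=\sum_a\pi^*(a)/\pi_B(a)$ of the comparator $\pi^*$. Their motivation is that $\sqrt{nC(\pi^*;\pi_B)}$ is roughly the error of estimating the comparator's total reward. We ask whether this link holds without independence: *is competing with a policy online ever harder than evaluating it offline?*

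To see the difficulty, take two actions and let the behavior action in round $t$ be a random affine function of the binary digits of $t$. These actions are pairwise independent, so importance weighting has exactly the variance it has under fair coin flips. Yet in all but $O(\log n)$ rounds, the next behavior action is determined by the previous ones. The reward estimates are therefore not conditionally unbiased, and the learner's policy can correlate with the errors that are still to come. The usual remedy of freezing the policy over blocks of rounds leads to a regret bound of order $n^{3/4}$.

Our main contribution is an algorithm with regret $\widetilde O(\sqrt{nC_k(\pi^*)})$ against all comparators simultaneously, for every joint law of the behavior actions. Here $C_k$ is a coverage ratio defined through the $k$-th moment of the evaluation error, and $k$ is logarithmic in $Kn$. Second moments are enough for a bound in terms of the least-covered action, but comparator-dependent bounds need more. For $k$-wise independent behavior we determine the exact polynomial loss, which is $n^{1/6}$ under pairwise independence. Lastly, for stationary ergodic behavior we show that sublinear regret and consistent evaluation are equivalent. Both hold exactly when every action is almost surely played in every Bohr set of rounds.

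The model of Gabbianelli et al. (2023) has been extended to Markov decision processes by Bacchiocchi et al. (2024), and its estimator has been applied to offline contextual bandits by Gabbianelli et al. (2024). Existing treatments of dependent data mostly rely on conditional propensities (Zhan et al., 2021; Jin et al., 2022) or on mixing (Duchi et al., 2012), and neither applies to the example above. The closest work on the estimation side is that of Chen, Valiant and Valiant (2020), who estimate the mean of worst-case data from a sample with an arbitrary known law. For $k=2$, our evaluation error is the error of their optimal "semilinear" estimator. They consider a single estimate and do not study regret. Our result on ergodic behavior is in the spirit of Hanneke (2021), who seeks algorithms that learn whenever learning is possible.

The algorithm builds on the weighted entropy used in multi-scale online learning (Bubeck et al., 2019; Chen, Luo and Wei, 2021). For independent behavior actions, bounds of our form are within reach of those methods, so our contribution concerns the dependent case. Updates that involve many past iterates were used for tracking by Bousquet and Warmuth (2002), and they appear in discretizations of time-fractional gradient flows (Li and Liu, 2019). We use them to tolerate errors that are small only after summation over intervals. By contrast, Amir et al. (2020) measure corruption by the sum of its magnitudes.

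**Notation.** We write $[n]=\{1,\dots,n\}$, $\Delta_{\mathcal A}$ for the distributions on $\mathcal A$, and $\delta_a$ for the point mass at $a$. For a random variable $X$, we let $\|X\|_k=(\mathbb E|X|^k)^{1/k}$. The notation $\widetilde O$ hides factors polynomial in $\log(Kn)$.

## 2 Preliminaries

Let $\mathcal A$ be a set of $K\ge2$ actions and let $n\ge2$. Before the game, the adversary fixes reward functions $r_1,\dots,r_n:\mathcal A\to[0,1]$. A sequence $A^B=(A^B_1,\dots,A^B_n)$ is then drawn from a *behavior law* on $\mathcal A^n$. This law is arbitrary and known to the adversary, and it does not depend on the rewards. In each round $t$:

1. the learner chooses $\pi_t\in\Delta_{\mathcal A}$ and draws $A_t\sim\pi_t$;
2. the learner gains $r_t(A_t)$ without seeing it;
3. the learner observes $A^B_t$ and $r_t(A^B_t)$.

The regret against $\pi^*\in\Delta_{\mathcal A}$ is
$$\mathcal R(\pi^*)=\sum_{t=1}^n\langle\pi^*-\pi_t,r_t\rangle,$$
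and we abbreviate $\mathcal R(a)=\mathcal R(\delta_a)$. Unlike Gabbianelli et al. (2023), we require the adversary to be oblivious. Some such restriction is needed. In the example from the introduction, an adversary that sees past behavior actions can predict the next one, give it reward $1/2$, and hide the better action entirely.

To define coverage, call a map $w:\mathcal A^n\to\mathbb R^n$ a *weighting for $a$* if $w_t(\mathbf a)=0$ whenever $\mathbf a_t\ne a$. The estimate $\sum_tw_t(A^B)r_t(a)$ of the total reward of $a$ can then be computed from the complete log. For $k\ge2$, define
$$\operatorname{err}_k(w)=\max_{g\in[-1,1]^n}\Big\|\sum_{t=1}^n\big(w_t(A^B)-1\big)g_t\Big\|_k,\qquad \mathcal E_k(a)=\min_{w\text{ for }a}\operatorname{err}_k(w).$$
The zero weighting shows that $\mathcal E_k(a)\le n$. The *coverage ratio of order $k$* is
$$C_k(a)=\max\Big\{1,\frac{\mathcal E_k(a)^2}{n}\Big\},\qquad C_k(\pi^*)=\sum_a\pi^*(a)C_k(a).$$
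When the behavior actions have a common marginal $\pi_B$, we call $w_t=\mathbf 1\{A^B_t=a\}/\pi_B(a)$ the *standard weighting*. If they are also pairwise independent, this weighting gives $C_2(\pi^*)\le C(\pi^*;\pi_B)$.

For $k=2$, little is lost by considering only weighted sums. The following is proved in Appendix A.

**Proposition 2.1.** *Suppose that some function of the complete log estimates $\sum_tr_t(a)$ with root mean squared error at most $\varepsilon$ for every reward sequence. Then $\mathcal E_2(a)\le4\varepsilon\sqrt{\log n}+1$.*

## 3 Algorithm and main results

We first treat an arbitrary known behavior law. Section 3.2 determines how much independence comparator-dependent bounds require, and Section 3.3 treats unknown stationary behavior.

### 3.1 Known behavior law

Let $J=\lceil\log_2n\rceil$ and $L=J+1$. The algorithm takes a scale $\sigma_a\in[\sqrt n,n]$ for each action, and uses the divergence
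$$D(x,y)=8L\sum_a\sigma_a\Big(x(a)\log\frac{x(a)}{y(a)}-x(a)+y(a)\Big).$$
Let $a_0$ be an action of smallest scale. The initial policy $\mu$ gives mass $\sigma_{a_0}/(K\sigma_a)$ to each $a\ne a_0$ and the rest to $a_0$. Thus, for every $a$,
$$\mu(a)\ge\frac1{K\sqrt n},\qquad \sum_b\mu(b)\sigma_b\le2\sigma_a. \tag{1}$$
Poorly covered actions start with little mass and gain it slowly, which is how pessimism enters.

> **Algorithm 1: Mirror descent with dyadic anchors**
>
> **Input:** scales $\sigma_a$ and weightings $w^a$. If $\sigma_a=n$, replace $w^a$ by zero.
>
> Set $\pi_t=\mu$ for all $t\le1$. For $t=1,\dots,n$:
> 1. Play $A_t\sim\pi_t$, and observe $A^B_t$ and $r_t(A^B_t)$.
> 2. Set $\widehat r_t(a)=w^a_t(A^B)\,r_t(a)$ for all $a$.
> 3. Set $\displaystyle\pi_{t+1}=\arg\max_{\pi\in\Delta_{\mathcal A}}\Big\{\langle\pi,\widehat r_t\rangle-\sum_{j=0}^J2^{-j}D(\pi,\pi_{t+1-2^j})\Big\}$.

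Step 3 is a multiplicative update of a weighted geometric mean of $L$ past policies, followed by a one-dimensional search for the normalizing multiplier.

Step 2 can be run as written when $w^a_t$ depends only on $A^B_1,\dots,A^B_t$. For general weightings we use a random playout, as in Rakhlin et al. (2012). In round $t$, the learner draws a sequence $\widetilde A$ from the behavior law conditioned on the first $t-1$ actions, and recomputes $\pi_t$ from scratch with the weights $w^a(\widetilde A)$. This uses only observed rewards. Since $\widetilde A$ has the same law as $A^B$, the policy $\pi_t$ has the same law as in Algorithm 1. The rewards are fixed, so the expected regret is also the same.

**Theorem 3.1.** *Fix any behavior law and any $k\ge2$, and let $\Lambda=8L^2\log(4K\sqrt n)$. Run Algorithm 1 with weightings that attain $\mathcal E_k(a)$ and scales satisfying $\sqrt{nC_k(a)}\le\sigma_a\le n$. For every reward sequence and every $\pi^*$,*
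$$\mathbb E[\mathcal R(\pi^*)]\le\Lambda\sum_a\pi^*(a)\sigma_a+\sum_{b:\,\sigma_b<n}\frac{(nC_k(b))^{k/2}}{\sigma_b^{k-1}}. \tag{2}$$
*Let $F=(K^2n)^{1/(2k+2)}$. The choices $\sigma_a=\min\{n,F\sqrt{nC_k(a)}\}$ and $\sigma_a=\min\{n,K^{1/k}\sqrt{n\max_bC_k(b)}\}$ give, respectively,*
$$\mathbb E[\mathcal R(\pi^*)]\le(\Lambda+1)\,F\sqrt{nC_k(\pi^*)}, \tag{3}$$
$$\mathbb E[\mathcal R(\pi^*)]\le(\Lambda+1)\,K^{1/k}\sqrt{n\max_bC_k(b)}. \tag{4}$$
*The same holds for other weightings if $C_k(a)$ is replaced throughout by any $c_a\in[1,n]$ with $\operatorname{err}_k(w^a)^2\le nc_a$.*

The proof is in Section 4. For $k\ge\log(K^2n)$ we have $F\le\sqrt e$. In that case, (3) bounds the regret against every action $a$ by $\widetilde O(\sqrt n+\mathcal E_k(a))$, however badly the other actions are covered.

For $k=2$, combining (4) with Proposition 2.1 gives a statement about arbitrary estimators. If the total reward of every action can be estimated with root mean squared error $\varepsilon$, then regret $\widetilde O(\sqrt K(\sqrt n+\varepsilon))$ is achievable.

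As an example, for a common marginal $\pi_B$ the standard weighting gives
$$\frac{\mathcal E_2(a)^2}{n}\le\frac1{\pi_B(a)^2}\max_s\sum_t\big|\operatorname{Cov}\big(\mathbf 1\{A^B_s=a\},\mathbf 1\{A^B_t=a\}\big)\big|.$$
Full support and summable covariances therefore suffice for $\widetilde O(\sqrt n)$ regret, with no condition on higher-order dependence.

### 3.2 Limited independence

For small $k$, the factor $F$ in (3) is polynomial in $n$, while (4) has no such factor. The next theorem shows that this difference is unavoidable.

**Theorem 3.2.** *Let $k\ge2$ be an integer and $h=\lfloor k/2\rfloor$.*

*(a) Suppose that the behavior actions are $k$-wise independent with common marginal $\pi_B$. Algorithm 1 can be tuned using only $\pi_B$, $k$ and $n$ so that, for every reward sequence and every $\pi^*$,*
$$\mathbb E[\mathcal R(\pi^*)]=O\Big(\Lambda\sqrt k\,(K^2n)^{\frac1{4h+2}}\sqrt{nC(\pi^*;\pi_B)}\Big).$$

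*(b) There is $\kappa_k>0$ such that, for all sufficiently large $n$, some $k$-wise independent behavior law on two actions, with a common marginal $\pi_B$ of full support, has the following property. For every learner, there are a reward sequence and an action $a$ with*
$$\mathbb E[\mathcal R(a)]\ge\kappa_k\,n^{\frac1{4h+2}}\sqrt{n/\pi_B(a)}.$$

The proof is in Appendix B, and the lower bound holds even if the learner knows the behavior law. Under the law in (b), the standard estimates have the same first $k$ moments as under independent sampling, and (4) still gives regret $\widetilde O(\sqrt{n/\min_a\pi_B(a)})$. What fails is the ability to do better against well-covered comparators. No fixed order of independence yields $\widetilde O(\sqrt{nC(\pi^*;\pi_B)})$ for all comparators at once, whereas independence of order $\log(K^2n)$ does.

### 3.3 Unknown stationary behavior

Now let $(A^B_t)_{t\in\mathbb Z}$ be a fixed stationary ergodic process, and let $n$ grow. Playing every action with positive frequency is not enough for learning, as a round-robin schedule with a random phase shows. The general obstruction is an almost periodic set of rounds. A *Bohr set* is a set of the form
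$$B=\{t\ge1:\ |\lambda^t-1|<\epsilon\text{ for all }\lambda\in\Gamma\},$$
where $\epsilon>0$ and $\Gamma$ is a finite subset of the complex unit circle. The positive multiples of a fixed integer are an example.

Our learner computes its weights from the observed actions alone. For a word $\mathbf a\in\mathcal A^m$, let
$$\rho_a(\mathbf a)=\min_{w}\ \sup_{|z|=1}\Big|\frac1m\sum_{t=1}^m(w_t-1)z^t\Big|, \tag{5}$$
where $w\in\mathbb R^m$ is supported on $\{t:\mathbf a_t=a\}$. Fix a minimizer $w^a(\mathbf a)$ of this convex problem.

> **Algorithm 2: Exponential weights on randomly shifted blocks**
>
> Let $m=\lceil\sqrt n\rceil$ and draw $U$ uniformly from $\{0,\dots,m-1\}$. The blocks are the sets $\{s+1,\dots,s+m\}$ with $0\le s\le n-m$ and $s\equiv U\pmod m$. Play arbitrarily outside the blocks. For each block in turn:
> 1. Throughout the block, play the exponential weights policy on the previous block estimates, with learning rate $\sqrt{8\log K/(nm)}$.
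> 2. Estimate the block reward of each $a$ by $\sum_{t=1}^mw^a_t(A^B_{s+1},\dots,A^B_{s+m})\,r_{s+t}(a)$, clipped to $[0,m]$.

We say that a learner has *no regret* if $\sup_r\max_a\mathbb E[\mathcal R(a)]=o(n)$.

**Theorem 3.3.** *For a stationary ergodic behavior process, the following are equivalent.*

*(i) Some learner, possibly depending on the behavior law, has no regret.*

*(ii) $\mathcal E_2(a)=o(n)$ for every action $a$.*

*(iii) For every action $a$ and every Bohr set $B$, almost surely $A^B_t=a$ for some $t\in B$.*

*(iv) Algorithm 2 has no regret.*

The proof is in Appendix C. Condition (iii) asks only for one visit to each Bohr set, and says nothing about frequencies. The proof shows that the conditions hold for every weakly mixing process with a marginal of full support. This includes processes of zero entropy, in which every action is a function of the infinite past.

## 4 Analysis

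This section proves Theorem 3.1. The three lemmas below are deterministic and hold for arbitrary vectors $\widehat r_t\in\mathbb R^K$. The anchors produce a negative term that measures the movement of the policy at every time scale, and this term pays for any correlation between the policy and the estimation errors.

Let $\bar n=2^J$, and continue the algorithm up to round $\bar n$ with $r_t=\widehat r_t=0$ for $t>n$. This does not change the regret. Sums over $t$ now range over $[\bar n]$. Write $x_t=\pi_{t+1}$, so that $x_t=\mu$ for $t\le0$. For a real sequence $(f_t)_{t\le\bar n}$ that is constant for $t\le0$, define
$$H(f)^2=L\sum_{j=0}^J2^{-j}\sum_t(f_t-f_{t-2^j})^2.$$
Let $\mathcal D_j$ be the partition of $[\bar n]$ into intervals of length $2^j$. For $\xi\in\mathbb R^{\bar n}$, write $\xi_I=\sum_{t\in I}\xi_t$ and define
$$V(\xi)^2=\frac1L\sum_{j=0}^J\sum_{I\in\mathcal D_j}\xi_I^2.$$
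Finally, let $y_b=H\big(\sqrt{x(b)}\big)$, where $x(b)$ denotes the sequence $(x_t(b))_t$.

**Lemma 4.1.** *For every $u\in\Delta_{\mathcal A}$,*
$$\sum_t\langle u-x_t,\widehat r_t\rangle\le L\,D(u,\mu)-8\sum_b\sigma_by_b^2.$$

*Proof.* The function $D$ is the Bregman divergence of a weighted negative entropy, so each maximizer $x_t$ has positive coordinates. The first-order condition and the three-point identity give
$$\langle u-x_t,\widehat r_t\rangle=\sum_{j=0}^J2^{-j}\big[D(u,x_{t-2^j})-D(u,x_t)-D(x_t,x_{t-2^j})\big].$$
For each $j$, the sum over $t$ of the first two terms in the bracket telescopes to at most $2^jD(u,\mu)$. Each of the $L$ lags thus contributes at most $D(u,\mu)$. For the third term, use
$$p\log(p/q)-p+q\ge(\sqrt p-\sqrt q)^2,$$
which follows from $\log\sqrt{q/p}\le\sqrt{q/p}-1$. ∎

The next lemma is a dyadic estimate of the kind used in Young integration and in the Rademacher–Menshov inequality.

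**Lemma 4.2.** *For all $f$ and $\xi$ as above, $\big|\sum_t(f_t-f_0)\xi_t\big|\le H(f)V(\xi)$. In particular, $\max_t|f_t-f_0|\le H(f)$.*

*Proof.* Let $\bar f_I$ be the average of $f$ over $I$. If $I$ has left and right halves $I^-$ and $I^+$, then
$$\bar f_{I^+}\xi_{I^+}+\bar f_{I^-}\xi_{I^-}-\bar f_I\xi_I=(\bar f_{I^+}-\bar f_{I^-})\frac{\xi_{I^+}-\xi_{I^-}}2.$$
Summing over all dyadic intervals of length at least two yields
$$\sum_t(f_t-f_0)\xi_t=(\bar f_{[\bar n]}-f_0)\,\xi_{[\bar n]}+\sum_{j=0}^{J-1}\sum_{I\in\mathcal D_{j+1}}(\bar f_{I^+}-\bar f_{I^-})\frac{\xi_{I^+}-\xi_{I^-}}2.$$
For $I\in\mathcal D_{j+1}$, Jensen's inequality gives
$$(\bar f_{I^+}-\bar f_{I^-})^2\le2^{-j}\sum_{t\in I^+}(f_t-f_{t-2^j})^2,$$
and likewise $(\bar f_{[\bar n]}-f_0)^2\le2^{-J}\sum_t(f_t-f_{t-2^J})^2$. The squares of the factors involving $f$ therefore sum to at most $H(f)^2/L$. The squares of the factors involving $\xi$ sum to at most $LV(\xi)^2$. The first claim follows by Cauchy–Schwarz. For the second, take $\xi$ to be a standard basis vector, for which $V(\xi)=1$. ∎

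**Lemma 4.3.** *Let $\xi_t=\widehat r_t-r_t$ and $V_b=V(\xi(b))$. For every action $a$,*
$$\mathcal R(a)\le\big(8L^2\log(eK\sqrt n)+2\big)\sigma_a+\sum_b\frac{V_b^2}{2\sigma_b}\mathbf 1\{V_b>\sigma_b\}+\sum_t\langle\mu-\delta_a,\xi_t\rangle.$$

*Proof.* Since $\pi_t=x_{t-1}$, we have
$$\mathcal R(a)=\sum_t\langle\delta_a-x_t,\widehat r_t\rangle+\sum_t\langle x_t-\mu,\xi_t\rangle+\sum_t\langle x_t-x_{t-1},r_t\rangle+\sum_t\langle\mu-\delta_a,\xi_t\rangle.$$
By Lemma 4.2, action $b$ contributes at most $V_bH(x(b))$ to the second sum. By Cauchy–Schwarz, it contributes at most $\sqrt n\,H(x(b))\le\sigma_bH(x(b))$ to the third.

Lemma 4.2 also gives $\sqrt{x_t(b)}\le\sqrt{\mu(b)}+y_b$ for all $t$. Using $|p-q|=(\sqrt p+\sqrt q)|\sqrt p-\sqrt q|$, we obtain
$$H(x(b))\le2y_b\min\{1,\sqrt{\mu(b)}+y_b\}.$$
Together with Lemma 4.1, this bounds the first three sums by $L\,D(\delta_a,\mu)+\sum_bT_b$, where
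$$T_b=2(V_b+\sigma_b)\,y_b\min\{1,\sqrt{\mu(b)}+y_b\}-8\sigma_by_b^2.$$
There are two cases:

- If $V_b\le\sigma_b$, then $T_b\le4\sigma_b\big(\sqrt{\mu(b)}\,y_b-y_b^2\big)\le\sigma_b\mu(b)$. By (1), these terms sum to at most $2\sigma_a$.
- If $V_b>\sigma_b$, then $T_b\le4V_by_b-8\sigma_by_b^2\le V_b^2/(2\sigma_b)$.

Finally, (1) gives
$$D(\delta_a,\mu)=8L\Big(\sigma_a\log\frac1{\mu(a)}-\sigma_a+\sum_b\sigma_b\mu(b)\Big)\le8L\sigma_a\log(eK\sqrt n).\qquad∎$$

**The proof of Theorem 3.1.** We take expectations in Lemma 4.3, where now $\xi_t(b)=(w^b_t(A^B)-1)r_t(b)$ for $t\le n$.

If $\sigma_b=n$, the weighting is zero and $\sum_t|\xi_t(b)|\le n$. Hence $V_b\le\sigma_b$ and $|\sum_t\xi_t(b)|\le\sigma_b$ surely.

Suppose that $\sigma_b<n$. Fix $j$ and draw independent uniform signs $(s_I)_{I\in\mathcal D_j}$. Since $k\ge2$, Jensen's inequality over the signs gives
$$\mathbb E\Big[\Big(\sum_{I\in\mathcal D_j}\xi_I(b)^2\Big)^{k/2}\Big]\le\mathbb E\Big|\sum_{I\in\mathcal D_j}s_I\,\xi_I(b)\Big|^k\le\operatorname{err}_k(w^b)^k\le(nC_k(b))^{k/2}.$$
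The middle step conditions on the signs and applies the definition of $\operatorname{err}_k$ with $g_t=s_Ir_t(b)$ for $t\in I$. Averaging over $j$ and using convexity, we get $\mathbb E[V_b^k]\le(nC_k(b))^{k/2}$. Therefore
$$\mathbb E\Big[\frac{V_b^2}{\sigma_b}\mathbf 1\{V_b>\sigma_b\}\Big]\le\frac{(nC_k(b))^{k/2}}{\sigma_b^{k-1}}.$$
We also have $\mathbb E|\sum_t\xi_t(b)|\le\operatorname{err}_k(w^b)\le\sigma_b$.

By (1), the last term of Lemma 4.3 thus has expectation at most $3\sigma_a$. Since $L\ge2$, we have $8L^2\log(eK\sqrt n)+5\le\Lambda$. Averaging over $a\sim\pi^*$ proves (2).

With the first choice of scales, each term in the last sum of (2) is at most $nF^{-k}$. That sum is then at most $KnF^{-k}=F\sqrt n$, and (3) follows from concavity of the square root and $C_k\ge1$. With the second choice, all scales equal some $\sigma$ and each term is at most $\sigma/K$, which gives (4). The only properties of $C_k(b)$ used are $1\le C_k(b)\le n$ and $\operatorname{err}_k(w^b)^2\le nC_k(b)$, which proves the final claim. ∎

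## 5 Conclusion

Against an oblivious adversary, off-policy learning does not require the behavior policy to use fresh randomness. Accurate evaluation in mean square controls the worst-case regret, and accurate evaluation in a logarithmic moment controls the regret against each comparator separately. The second requirement cannot be replaced by any fixed moment.

Several questions remain. The logarithmic factors in Theorem 3.1 are probably not optimal. Our quantitative lower bound concerns the class of $k$-wise independent laws, and we do not claim that Theorem 3.1 is tight for every individual law. We also do not know whether (3) extends to arbitrary nonlinear estimators with small high moments. Finally, Lemma 4.3 assumes nothing about how the estimates are produced, so it may be useful for behavior policies that react to their rewards.

## A The proof of Proposition 2.1

We combine the semidefinite relaxation of Chen, Valiant and Valiant (2020) with the classical method of Gaussian priors. Let $\mathcal X$ be the compact convex set of positive semidefinite $n\times n$ matrices with diagonal entries at most one. It contains $gg^\top$ for every $g\in[-1,1]^n$. By the minimax theorem,
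$$\mathcal E_2(a)^2\le\inf_w\max_{X\in\mathcal X}\mathbb E\big[(w-\mathbf 1)^\top X(w-\mathbf 1)\big]=\max_{X\in\mathcal X}\inf_w\mathbb E\big[(w-\mathbf 1)^\top X(w-\mathbf 1)\big].$$
Let $X$ attain the maximum, and draw $Z\sim\mathcal N(0,X)$ independently of $A^B$. Given $A^B$, the best predictor of $\sum_tZ_t$ from $(Z_t:A^B_t=a)$ is linear. Every predictor based on these data therefore has root mean squared error at least $\mathcal E_2(a)$.

Let $\tau=2\sqrt{\log n}$ and let $Z'_t$ be $Z_t$ clipped to $[-\tau,\tau]$. Apply the given estimator to the rewards $r_t(a)=1/2+Z'_t/(2\tau)$, with all other rewards zero. After an affine rescaling, it predicts $\sum_tZ'_t$ with error at most $2\tau\varepsilon$. Writing $\varphi$ for the standard normal density, we have
$$\mathbb E(Z_t-Z'_t)^2\le2\int_0^\infty u^2\varphi(\tau+u)\,du\le e^{-\tau^2/2}=n^{-2}.$$
The rescaled estimator thus predicts $\sum_tZ_t$ with error at most $2\tau\varepsilon+1$. ∎

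## B The proof of Theorem 3.2

### B.1 The upper bound

Fix $a$ and let $p=\pi_B(a)$. If $p>0$, the error of the standard weighting on $g$ is a sum of centered variables bounded by $1/p$, with total variance at most $n/p$. Its moment of order $2h$ is the same as under full independence. The moment form of Bernstein's inequality therefore gives
$$\operatorname{err}_{2h}\le c\big(\sqrt{kn/p}+k/p\big)$$
for a universal $c\ge1$. Set $c_a=\min\{n,4c^2k/p\}$. Use the standard weighting if $c_a<n$, and the zero weighting otherwise. In both cases $\operatorname{err}_{2h}^2\le nc_a$, so the claim follows from (3) with moment order $2h$. ∎

### B.2 The behavior law for the lower bound

Appending independent rounds with zero rewards affects only the constant, so assume $n=2^d$ and identify the rounds with $G=\mathbb F_2^d$. We construct a random set $S\subseteq G$ of rounds in which action 2 is played, with action 1 played elsewhere. The set will be $k$-wise independent, but will almost always lie in a small affine subspace.

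Let $N$ be the largest power of two with $N^{2h+1}\le n$, and put $v=2^{2h^2+1}N^h$. For large $n$ we have $v\le n$. Fix a subspace $W\subseteq G$ with $v$ elements, and identify it linearly with $(\mathbb F_2\times\mathbb F_N^h)\times\mathbb F_2^{2h^2}$. We use a standard property of BCH codes (see Alon et al., 1986): among the $N$ vectors $(1,\alpha,\alpha^3,\dots,\alpha^{2h-1})$, $\alpha\in\mathbb F_N$, any $2h$ are linearly independent over $\mathbb F_2$. Call these vectors $u_1,\dots,u_N$.

Draw $M\sim\operatorname{Poisson}(N/4)$ and independent uniform points $y_1,\dots,y_M\in G$. The set $Y=\{y_1,\dots,y_M\}$ contains each point independently with probability
$$p=1-e^{-N/(4n)}\in\Big[\frac N{8n},\frac N{4n}\Big].$$
Call a nonempty $R\subseteq[M]$ a *relation* of $(y_i)$ if $|R|$ is even, $|R|\le2h$ and $\sum_{i\in R}y_i=0$. Let $Q$ be the union of all relations. Call the draw *good* if $M\le N$ and $|Q|\le2h^2$.

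For a good draw, choose an injective linear map $\iota$ from $\operatorname{span}\{y_i:i\in Q\}$ to $\mathbb F_2^{2h^2}$, and define points of $W$ by
$$z_i=(u_i,0)\quad\text{for }i\notin Q,\qquad z_i=(0,\iota y_i)\quad\text{for }i\in Q.$$
For any other draw, let $z_i=y_i$. Finally, let $S=\{\phi(z_1),\dots,\phi(z_M)\}$, where $\phi$ is an independent, uniformly random affine bijection of $G$.

*The law is $k$-wise independent.* The sequences $(y_i)$ and $(z_i)$ have the same relations. Indeed, for a good draw, a set containing an index outside $Q$ is a relation of neither, by the definition of $Q$ and the independence of the $u_i$. For subsets of $Q$, the claim follows from the injectivity of $\iota$.

Relations of size two record equalities, so $y_i\mapsto z_i$ is a bijection between the two sets of points. Two tuples lie in the same orbit of the affine group exactly when they have the same affine dependencies. Over $\mathbb F_2$, these are the subsets of even size that sum to zero. The bijection therefore preserves the orbit of every tuple of at most $2h+1$ points.

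Let $\mathbf t$ be a tuple of $q\le2h+1$ distinct rounds. Since $\phi^{-1}(\mathbf t)$ is uniform on the orbit of $\mathbf t$,
$$\mathbb P(\mathbf t\subseteq S)=\mathbb P(\mathbf t\subseteq\phi(Y))=p^q.$$
As $k\le2h+1$, the behavior actions are $k$-wise independent with marginal $(1-p,p)$.

*Most draws are good.* A Chernoff bound gives $\mathbb P(M>N)\le e^{-N/2}$. If $|Q|>2h^2$, we can greedily choose $h+1$ relations, each containing an index that is absent from the earlier ones. Given $M\le N$, there are at most $N^{2h(h+1)}$ lists of index sets of this kind. The indicator vectors in such a list are linearly independent, so all $h+1$ sums vanish with probability $n^{-(h+1)}$. The probability $\beta$ that the draw is not good therefore satisfies
$$\beta\le e^{-N/2}+(N^{2h}/n)^{h+1}\le e^{-N/2}+N^{-h-1}.$$
In particular, $\beta v\to0$ and $v^2/n\to0$ as $n\to\infty$.

### B.3 The rewards for the lower bound

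Fix a learner and let $r_t(1)=3/4$ throughout. Let $q_t$ be the conditional probability that the learner plays action 2 in round $t$, given its observations.

First take $r_t(2)=1$ for all $t$, and write $q_t^+$ for the resulting probabilities, which are functions of $S$. If $\sum_t\mathbb E[q_t^+]\le n/2$, then
$$\mathbb E[\mathcal R(2)]\ge\frac n8=\frac{\sqrt{np}}8\sqrt{n/p}\ge\frac{\sqrt N}{24}\sqrt{n/\pi_B(2)}.$$

Otherwise, take $r_t(2)=\ell(t)$, where $\ell:G\to\{0,1\}$ is an independent, uniformly random affine function. The expected regret against action 1 is $\sum_t\mathbb E[q_t(3/4-\ell(t))]$.

Condition on a good draw and on $\phi$. Then $S\subseteq\phi(W)$, so the observations depend on $\ell$ only through its restriction to $\phi(W)$. This restriction is uniform over $2v$ affine functions. With probability $1/(2v)$ it is identically one, in which case $q_t=q_t^+$ for all $t$.

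For each $t\notin\phi(W)$, the value $\ell(t)$ is a fair bit independent of the restriction. The conditional expected regret in such a round is thus a quarter of the conditional mean of $q_t$, which makes it at least $q_t^+/(8v)$. Each of the $v$ rounds in $\phi(W)$ contributes at least $-1/4$, and so does every round when the draw is not good. For large $n$, it follows that
$$\mathbb E[\mathcal R(1)]\ge\frac{n/2-\beta n-v}{8v}-\frac{v+\beta n}4\ge\frac n{32v}.$$
Some fixed $\ell$ satisfies the same bound. Since $\pi_B(1)\ge1/4$ and $\sqrt n\ge N^{h+1/2}$,
$$\frac n{32v}\ge\frac{\sqrt n}{64v}\sqrt{n/\pi_B(1)}\ge2^{-2h^2-7}\sqrt N\sqrt{n/\pi_B(1)}.$$
In both cases, the claim follows from $N>n^{1/(2h+1)}/2$. ∎

## C The proof of Theorem 3.3

Clearly (iv) implies (i). We show that (i) and (ii) each imply (iii), and that (iii) implies (ii) and (iv).

### C.1 Necessity of condition (iii)

Every Bohr set $B$ has positive lower density. To see this, partition the torus indexed by $\Gamma$ into finitely many cells of coordinatewise diameter less than $\epsilon$. One cell contains $(\lambda^t)_{\lambda\in\Gamma}$ for a constant fraction of $t\in[n]$, and the positive differences of these times lie in $B$.

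Suppose that, with probability $q>0$, action $a$ is never played in $B$. Taking $g$ to be the indicator of $B$ shows that $\mathcal E_2(a)\ge\sqrt q\,|B\cap[n]|$, so (ii) fails.

Next, consider two reward sequences that equal $1/2$ everywhere, except that $r_t^\pm(a)=1/2\pm1/2$ for $t\in B$. Let $\pi_t^\pm$ be the learner's policies under them, using the same internal randomness. The expected regret against $a$ under $r^+$, plus the expected regret against any other action under $r^-$, is
$$\frac12\sum_{t\in B\cap[n]}\mathbb E\big[1-\pi_t^+(a)+\pi_t^-(a)\big]\ge\frac q2\,|B\cap[n]|.$$
The inequality holds because the integrand is nonnegative, and $\pi_t^+=\pi_t^-$ when $a$ is never played in $B$. So (i) fails as well.

### C.2 A bound for every stationary process

Let $\bar\rho_a=\|\rho_a(A^B_1,\dots,A^B_m)\|_2$. For $g\in[-1,1]^n$ and $0\le s\le n-m$, put
$$X_s=\sum_{t=1}^m\big(w^a_t(A^B_{s+1},\dots,A^B_{s+m})-1\big)g_{s+t}.$$
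By stationarity, $\mathbb E[X_s^2]$ is unchanged if the word in this expression is replaced by $(A^B_1,\dots,A^B_m)$. After this replacement, the sums form a convolution of $g$ with a single vector. Plancherel's identity and (5) then give $\sum_s\mathbb E[X_s^2]\le nm^2\bar\rho_a^2$. By Cauchy–Schwarz,
$$\frac1m\sum_s\|X_s\|_2\le n\bar\rho_a. \tag{6}$$

Exponential weights with rate $\eta$, run for at most $n/m$ steps on gains in $[0,m]$, has regret at most $\log K/\eta+\eta nm/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Replacing the estimated block rewards by the true ones adds at most the sum of the absolute errors over blocks and actions, and clipping does not increase these errors. Each $s$ starts a block with probability $1/m$, and at most $2m$ rounds lie outside the blocks. By (6), Algorithm 2 satisfies
$$\mathbb E[\mathcal R(\pi^*)]\le\sqrt{nm\log K}+2m+n\sum_a\bar\rho_a.$$
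Averaging the block weights over $U$ gives a weighting for $a$, so (6) also yields $\mathcal E_2(a)\le2m+n\bar\rho_a$.

Since $\rho_a\le1$, it remains to show that (iii) implies $\mathbb E[\rho_a(A^B_1,\dots,A^B_m)]\to0$ as $m\to\infty$.

### C.3 Sufficiency of condition (iii)

Let $T$ be the shift on $\mathcal A^{\mathbb Z}$, and work in the complex $L^2$ space of the behavior process. Let $\Sigma$ be the countable set of eigenvalues of $f\mapsto f\circ T$. By ergodicity, each $\lambda\in\Sigma$ is simple and has an eigenfunction $\chi_\lambda$ of modulus one. These functions are orthonormal, and we take $\chi_1=1$. Define the seminorm
$$N_m(f)=\mathbb E\sup_{|z|=1}\Big|\frac1m\sum_{t=1}^mz^t\,f\circ T^t\Big|\le\|f\|_2.$$

We use the uniform Wiener–Wintner theorem (Bourgain, 1990; see Assani, 2003): if $T$ is ergodic and $f\in L^2$ is orthogonal to all eigenfunctions, then the supremum above tends to zero almost surely. The supremum is bounded in $L^2$, so $N_m(f)\to0$ for such $f$.

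For a finite sum $f=\sum_\lambda\alpha_\lambda\chi_\lambda$, the average equals $\sum_\lambda\alpha_\lambda\chi_\lambda\cdot\frac1m\sum_t(z\lambda)^t$. For each $z$, all but at most one of these geometric averages are $O(1/m)$, uniformly in $z$. Hence $\limsup_mN_m(f)\le\max_\lambda|\alpha_\lambda|$.

Any $f\in L^2$ is the sum of a function orthogonal to all eigenfunctions, a finite part of its eigenfunction expansion, and a remainder of arbitrarily small norm. Therefore
$$\limsup_{m\to\infty}N_m(f)\le\sup_{\lambda\in\Sigma}|\langle f,\chi_\lambda\rangle|\qquad\text{for all }f\in L^2. \tag{7}$$

Let $\mathcal W$ be the subspace of functions in $L^2$ that vanish outside $\{A^B_0=a\}$. We claim that (iii) implies
$$\inf_{w\in\mathcal W}\ \sup_{\lambda\in\Sigma}|\langle w-1,\chi_\lambda\rangle|=0. \tag{8}$$

Suppose that (8) fails. The sequences $(\langle w,\chi_\lambda\rangle)_\lambda$ with $w\in\mathcal W$ form a subspace of $c_0(\Sigma)$, and its closure misses the sequence of the constant function $1$. By the Hahn–Banach theorem, there is an absolutely summable $(c_\lambda)$ with $c_1=1$ such that $f=\sum_\lambda c_\lambda\chi_\lambda$ is orthogonal to $\mathcal W$. Thus $f=0$ almost surely on $\{A^B_0=a\}$. Also $\mathbb E[f]=1$, so the event $\{|f|\ge1\}$ has positive probability.

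Absolute summability lets us choose a Bohr set $B$ such that, almost surely,
$$|f\circ T^t-f|\le\sum_\lambda|c_\lambda|\,|\lambda^t-1|<1\qquad\text{for all }t\in B.$$
Almost surely on $\{|f|\ge1\}$, we then have $f\circ T^t\ne0$, and hence $A^B_t\ne a$, for every $t\in B$. This contradicts (iii) and proves (8).

Finally, for $w\in\mathcal W$, the vector $(\operatorname{Re}w\circ T^t)_{t\in[m]}$ is feasible in (5). Taking real parts does not increase the supremum in (5), so
$$\mathbb E[\rho_a(A^B_1,\dots,A^B_m)]\le N_m(w-1).$$
By (7) and (8), the left-hand side tends to zero. ∎

For a weakly mixing process, $\Sigma=\{1\}$. If the marginal has full support, then (8) holds with $w=\mathbf 1\{A^B_0=a\}/\pi_B(a)$, which justifies the remark after Theorem 3.3.
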